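# An Arithmetic Characterization of the Directions of Thin Rays in Integer Cubic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every unbounded integer cubic optimization problem over a rational polyhedron is certified by a thin ray, whose direction may have to be irrational even when all data are rational. We determine which irrationalities are needed: they are exactly the number fields with a single real embedding. Thus $\sqrt[3]{2}$ can be forced, while $\sqrt2$ never can. Every such field of degree $N$ is forced in dimension about $\sqrt{6N}$. The largest degree needed in dimension $n$ lies between $3^{\lfloor (n-1)/2\rfloor}$ and $2^{n-1}$, and it equals the lower bound for $n\le5$. We deduce how fast the neighborhood of a thin ray with an integer starting point can shrink: the optimal exponent is $1/(n-1)$ for every $n\ge3$, except for $n=4$, where it is $1/2$. In degree four, we give a rational problem that has thin rays, all with transcendental directions.

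*Key words:* integer cubic optimization; unbounded problems; thin rays; number fields; Diophantine approximation

*Mathematics Subject Classification:* Primary: 90C10; secondary: 90C26, 11J87, 14J70

## 1 Introduction

When an optimization problem with rational data is unbounded, one would like to exhibit a direction that proves it, and to write this direction down exactly. We ask which numbers are required to do so for problems of the form
$$\inf\{f(x):x\in\mathcal P\cap\mathbb Z^n\},\tag{1}$$
where $\mathcal P\subseteq\mathbb R^n$ is a rational polyhedron and $f$ is a polynomial with rational coefficients. We call (1) a *cubic problem* if $f$ has degree at most three.

For $d\ne0$, let $\mathcal R(y,d):=\{y+\lambda d:\lambda\ge0\}$, and let $\mathcal B_\epsilon$ be the ball of radius $\epsilon$ around the origin. A ray $\mathcal R(y,d)\subseteq\mathcal P$ is a *thin ray* of (1) if, for every $\epsilon>0$, $f$ is unbounded below on $\mathcal P\cap\mathbb Z^n\cap(\mathcal R(y,d)+\mathcal B_\epsilon)$. In this case we call $d$ a *certifying direction*. Our starting point is the following result of Del Pia; see theorem 2 and proposition 5 in [8].

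**Theorem 1.** *A cubic problem is unbounded if and only if it has a certifying direction. Moreover, if $z\in\mathbb Z^n$, $\mathcal R(z,d)\subseteq\mathcal P$, and $f(z+\lambda d)\to-\infty$ as $\lambda\to+\infty$, then $d$ is a certifying direction.*

A rational certifying direction exists for unbounded linear problems [11], quadratic problems [9], and cubic problems in the plane [10]. In dimension three, the direction $(2^{1/3},2^{2/3},1)$ can be unavoidable. This is proposition 2 in [8], which builds on proposition 2.11 in [5]. More recently, Ari, Del Pia, and Hildebrand showed that an algebraic certifying direction can be computed in polynomial time in fixed dimension (theorem 1.2 in [3]). Cubic fields also underlie the hardness results in dimension three of [3] and of Wei [15]. These results place the necessary directions somewhere between the rational and the algebraic ones, and they lead to the following question:

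> *Which irrational numbers can a rational cubic problem force into the direction of a thin ray?*

The *field* of a nonzero $d\in\mathbb R^n$, denoted by $\mathbb Q\langle d\rangle$, is generated by the ratios of its coordinates. The *degree* of $d$ is $[\mathbb Q\langle d\rangle:\mathbb Q]$. The *rank* of $d$ is the dimension of the $\mathbb Q$-span of its coordinates, and it is at most the degree. All number fields in this paper are subfields of $\mathbb R$. Our main result answers the question for each individual problem.

**Theorem 2.** *For every unbounded cubic problem there are number fields $K_1,\dots,K_r$, with $r\ge1$, each having exactly one real embedding, such that for every subfield $F$ of $\mathbb R$,*
$$\text{some certifying direction lies in }F^n\iff F\text{ contains one of }K_1,\dots,K_r.\tag{2}$$
*Conversely, every nonempty finite list of number fields with exactly one real embedding satisfies (2) for some cubic problem.*

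Let $\mathbb U$ be the set of real algebraic numbers whose minimal polynomial has exactly one real root. This set is a field, and the number fields that it contains are those with exactly one real embedding (Observation 1). Theorem 2 therefore has the following immediate consequence.

**Corollary 1.** *Let $F$ be a subfield of $\mathbb R$. A cubic problem with a certifying direction in $F^n$ also has one in $(F\cap\mathbb U)^n$. All unbounded cubic problems have a certifying direction with coordinates in $F$ if and only if $F\supseteq\mathbb U$.*

For example, $F\cap\mathbb U=\mathbb Q$ if $F$ is totally real, has degree a power of two, or is $\mathbb Q(\pi)$. A thin ray over any of these fields can thus be traded for a rational ray.

We now turn to the role of the dimension. A problem *forces* $d$ if its certifying directions are exactly the positive multiples of $d$. Every admissible field can be forced with few variables.

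**Theorem 3.** *Let $K\subset\mathbb U$ be a number field of degree $N$, and let $n\geq1$ satisfy $n(n+1)\ge6(N-1)$. Then some cubic problem in dimension $n$ forces a direction with field $K$ and rank $\min\{n,N\}$.*

Let $\delta(n)$ be the least integer such that every unbounded cubic problem in dimension $n$ has a certifying direction of degree at most $\delta(n)$.

**Theorem 4.** *We have $3^{\lfloor(n-1)/2\rfloor}\le\delta(n)\le2^{n-1}$ for every $n$. The lower bound is attained for $n\le5$, where the values are $1,1,3,3,9$.*

We do not determine $\delta(n)$ exactly for $n\ge6$. By Theorem 4, directions can be written with radicals when $n\le4$. This fails for $n=5$: Theorem 3 applies to the field generated by the only real root of $t^5-t-1$, a polynomial with Galois group $S_5$.

These arithmetic restrictions also control how thin a thin ray can be. For $\theta>0$, we say that a ray $\mathcal R(y,d)\subseteq\mathcal P$ with $y\in\mathbb Z^n$ is *$\theta$-thin* if, for some constant $c$, $f$ is unbounded below on
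$$\{x\in\mathcal P\cap\mathbb Z^n:\ \|x-y-\lambda d\|\le c\lambda^{-\theta}\text{ for some }\lambda\ge1\}.$$
Every $\theta$-thin ray is a thin ray.

**Theorem 5.** *Let $n\ge3$. Set $\theta_n:=1/(n-1)$ for $n\ne4$, and $\theta_4:=1/2$.*

*(a) Every unbounded cubic problem in dimension $n$ has a $\theta_n$-thin ray.*

*(b) Some unbounded cubic problem in dimension $n$ has no $\theta$-thin ray with $\theta>\theta_n$.*

*(c) A cubic problem with a $\theta$-thin ray for some $\theta>1/2$ has a rational certifying direction.*

In degree four, thin rays need not exist (proposition 1 in [8]). We show that, even when they exist, algebraic numbers may not suffice.

**Proposition 1.** *There is a problem (1) of degree four in dimension six that has certifying directions, none of which has algebraic coordinates only.*

Table 1 compares the degrees.

**Table 1.** Certifying directions of unbounded problems (1), by degree of $f$.

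| Degree | Numbers needed |
|---|---|
| $1,2$ | $\mathbb Q$ [11, 9] |
| $3$ | exactly $\mathbb U$ (Cor. 1) |
| $4$ | no direction may exist [8], or only transcendental ones (Prop. 1) |

Our results also apply to continuous feasibility. Vavasis [14] proved that a feasible rational system of linear inequalities and one quadratic inequality has a rational solution. This fails for one cubic inequality (example 2.1 in [5]). The cubic counterpart reads as follows.

**Corollary 2.** *Let $\mathcal P$ and $f$ be the data of a cubic problem, and let $F$ be a subfield of $\mathbb R$. If the system $x\in\mathcal P$, $f(x)\le0$ has a solution in $F^n$, then it has one in $(F\cap\mathbb U)^n$. Every number field in $\mathbb U$ is generated by the coordinates of the unique solution of some such system.*

The proofs pass through *solitary points* of cubic forms, which are singular points with a definite Hessian in the transversal directions (see [6] for the terminology). We first show that the irrationality of a certifying direction can always be reduced to that of a solitary point. The conjugates of such a point are again singular, and definiteness leaves no room for a second real one. For the converse, we build a real cubic form with a solitary point and many conjugate pairs of singular points, in a way that survives perturbation of the points. We then move the points to the conjugates of a vector in $K^n$.

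The geometric input of the first step, Lemma 2, is a homogeneous case of the description of local minima of cubics by Ahmadi and Zhang [1]; see also lemma 3.2 in [3]. Conjugating singular points and projecting from one of them are classical tools in the arithmetic of cubic hypersurfaces (see, e.g., [7]). We also use the Alexander–Hirschowitz theorem [2] and Schmidt's subspace theorem [12].

Section 2 fixes the notation. Section 3 states three propositions on solitary points and proves the first two. Section 4 derives Theorems 2–5 and Corollary 2 from them, and Section 5 proves Proposition 1. The remaining proposition, which constructs solitary points, is proved in Section 6.

## 2 Notation

As in [8], we write the objective of a cubic problem as
$$f(x)=T[x,x,x]+M[x,x]+V[x]+f(0),$$
where $T$, $M$, $V$ are rational symmetric trilinear, bilinear, and linear forms. We set $g(x):=T[x,x,x]$, and we use the letters $g,T$ in the same way for other cubic forms. We have
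$$f(y+\lambda d)=g(d)\lambda^3+\beta(y,d)\lambda^2+\gamma(y,d)\lambda+f(y),\tag{3}$$
where
$$\beta(y,d):=3T[y,d,d]+M[d,d],\qquad\gamma(y,d):=3T[y,y,d]+2M[y,d]+V[d].$$
The recession cone of $\mathcal P$ is denoted by $\operatorname{rec}(\mathcal P)$.

A nonzero $d\in\mathbb R^m$ is a *solitary point* of a cubic form $g$ on $\mathbb R^m$ if
$$T[d,d,w]=0\quad\forall w\in\mathbb R^m,\qquad T[d,v,v]>0\quad\forall v\in\mathbb R^m\setminus\mathbb Rd.$$
Equivalently, $\nabla g(d)=0$ and the Hessian at $d$ is positive definite on a hyperplane complementary to $\mathbb Rd$. In particular, $g(d)=0$. For $m=1$, the vector $d=1$ is a solitary point of the zero form.

For a linear subspace $\mathcal L\subseteq\mathbb R^n$, let $\mathbb Q\langle\mathcal L\rangle$ be the field generated by the entries of its basis in reduced row echelon form. Note that $\mathbb Q\langle\mathbb Rd\rangle=\mathbb Q\langle d\rangle$. By Gaussian elimination, $\mathcal L$ is the solution set of a linear system over a subfield $F$ of $\mathbb R$ if and only if $F\supseteq\mathbb Q\langle\mathcal L\rangle$. We then say that $\mathcal L$ is *defined over* $F$. In this case $\mathcal L\cap F^n$ is dense in $\mathcal L$.

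**Observation 1.** *A number field $K$ is contained in $\mathbb U$ if and only if it has exactly one real embedding, and in this case its degree is odd. The set $\mathbb U$ is a field.*

*Proof.* A real embedding fixes every element of $K\cap\mathbb U$. Hence a number field generated by elements of $\mathbb U$ has exactly one real embedding.

Conversely, assume that $K$ has exactly one real embedding. The other embeddings come in conjugate pairs, so its degree is odd. Let $\alpha\in K$. Since $[K:\mathbb Q(\alpha)]$ is odd and real polynomials of odd degree have real roots, every real embedding of $\mathbb Q(\alpha)$ extends to a real embedding of $K$. Thus $\alpha\in\mathbb U$.

Combining the two parts gives $\mathbb Q(\alpha,\alpha')\subset\mathbb U$ for all $\alpha,\alpha'\in\mathbb U$. ∎

## 3 From thin rays to solitary points

Our results on cubic problems rest on the following three propositions.

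**Proposition 2.** *Consider a cubic problem in dimension $n$. We can assign to each certifying direction $d$ a field $K(d)$, using finitely many fields in total, so that:*

*(i) $K(d)\subseteq\mathbb Q\langle d\rangle$;*

*(ii) $d$ is a limit of certifying directions in $K(d)^n$;*

*(iii) $K(d)$ is the field of a solitary point of a rational cubic form in at most $n$ variables.*

**Proposition 3.** *Let $d$ be a solitary point of a rational cubic form in $m$ variables. Then $\mathbb Q\langle d\rangle$ is a number field with exactly one real embedding. Its degree is at most $2^{m-1}$, and at most $3^{\lfloor(m-1)/2\rfloor}$ if $m\le5$.*

**Proposition 4.** *Let $K$, $N$, $n$ be as in Theorem 3. Then some rational cubic form in $n$ variables has a solitary point with field $K$ and rank $\min\{n,N\}$.*

We begin with the converse of the second statement of Theorem 1. It lets us pass to an integer starting point while keeping the direction.

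**Lemma 1.** *A nonzero $d\in\operatorname{rec}(\mathcal P)$ is a certifying direction of a cubic problem if and only if $f(z+\lambda d)\to-\infty$ for some $z\in\mathcal P\cap\mathbb Z^n$.*

*Proof.* Sufficiency is part of Theorem 1. Assume that $d$ is certifying. There are points $z^j=u^j+\lambda_jd\in\mathcal P\cap\mathbb Z^n$ with $u^j$ bounded, $\lambda_j\to+\infty$, and $f(z^j)\to-\infty$. By (3) with $y=u^j$, we have $g(d)\le0$. If $g(d)<0$, any $z$ works, so assume $g(d)=0$. Then $\beta(z^j,d)=\beta(u^j,d)$.

If $\beta(z,d)<0$ for some $z\in\mathcal P\cap\mathbb Z^n$, we are done. So assume that the affine function $\beta(\cdot,d)$ is nonnegative on $\mathcal P\cap\mathbb Z^n$. This set is the sum of a finite set and the monoid generated by finitely many integer vectors (chapter 16 in [13]). The linear part of $\beta(\cdot,d)$ is nonnegative on each generator. Hence the positive values of $\beta(\cdot,d)$ on $\mathcal P\cap\mathbb Z^n$ are bounded away from zero.

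Since $f(z^j)\to-\infty$, (3) now gives $\beta(u^j,d)=0$ for large $j$. Then $f$ is affine on the line $u^j+\mathbb Rd$, with slope $(f(z^j)-f(u^j))/\lambda_j$. This slope is negative for large $j$, and we take $z:=z^j$. ∎

For a linear subspace $\mathcal W\subseteq\mathbb R^n$, we define
$$\mathcal S_{\mathcal W}:=\{v\in\mathcal W:T[v,v,w]=0\ \ \forall w\in\mathcal W\}.$$
Note that $g$ vanishes on $\mathcal S_{\mathcal W}$.

**Lemma 2.** *Let $d$ be a local minimizer of $g$ on $\mathcal W$. Then $d\in\mathcal S_{\mathcal W}$, the bilinear form $T[d,\cdot,\cdot]$ is positive semidefinite on $\mathcal W$, and its kernel in $\mathcal W$ is $\mathcal S_{\mathcal W}$. In particular, $\mathcal S_{\mathcal W}$ is a linear subspace.*

*Proof.* The first two statements are the first and second order optimality conditions. If $v\in\mathcal S_{\mathcal W}$, then $T[d,v,v]=0$, so $v$ lies in the kernel by semidefiniteness.

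Conversely, let $v$ be in the kernel. Then $g(d+tv)=g(d)+t^3g(v)$, so local minimality gives $g(v)=0$. Hence $d+tv$ is also a local minimizer for small $t$. Its first order condition reads
$$0=T[d+tv,d+tv,w]=t^2\,T[v,v,w]\qquad\forall w\in\mathcal W.\qquad∎$$

**Lemma 3.** *Let $g$ and $\mathcal W$ be rational, let $d\ne0$ be a local minimizer of $g$ on $\mathcal W$, and let $K:=\mathbb Q\langle\mathcal S_{\mathcal W}\rangle$. Then $K\subseteq\mathbb Q\langle d\rangle$, and $K$ is the field of a solitary point of a rational cubic form in at most $\dim\mathcal W$ variables.*

*Proof.* By Lemma 2, $\mathcal S_{\mathcal W}=\{v\in\mathcal W:T[d,v,w]=0\ \forall w\in\mathcal W\}$. After scaling $d$, this is a linear system over $\mathbb Q\langle d\rangle$. Thus $K\subseteq\mathbb Q\langle d\rangle$.

Let $k:=\dim\mathcal S_{\mathcal W}$. Choose $k-1$ real linear forms that vanish at $d$ and are independent on $\mathcal S_{\mathcal W}$. Replace them by nearby rational forms, and let $\mathcal W'$ be their common kernel in $\mathcal W$. Then $\mathcal W'$ is rational, and $\mathcal W'\cap\mathcal S_{\mathcal W}=\mathbb Rd'$ with $d'$ as close to $d$ as we wish.

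Since $g(d')=0=g(d)$, the vector $d'$ is also a local minimizer on $\mathcal W$. Lemma 2, applied to $d'$, shows that $d'$ is a solitary point of the restriction of $g$ to $\mathcal W'$. The line $\mathbb Rd'$ is defined over $K$, and the first paragraph gives $K\subseteq\mathbb Q\langle d'\rangle$. Hence $\mathbb Q\langle d'\rangle=K$. Passing to coordinates in a rational basis of $\mathcal W'$ does not change this field. ∎

*Proof of Proposition 2.* Let $d$ be a certifying direction, and let $z$ be as in Lemma 1. Let $\mathcal W$ be the linear span of the smallest face of $\operatorname{rec}(\mathcal P)$ containing $d$. Then $\mathcal W$ is rational, and all $v\in\mathcal W$ near $d$ are nonzero recession directions. By Lemma 1 and (3), such a $v$ is certifying whenever the triple
$$\big(g(v),\ \beta(z,v),\ \gamma(z,v)\big)\tag{4}$$
is nonzero and its first nonzero entry is negative. This condition holds for $v=d$.

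**Case 1: $g$ is negative at points of $\mathcal W$ arbitrarily close to $d$.** By continuity, these points can be taken rational. We set $K(d):=\mathbb Q$, and (i)–(iii) hold.

**Case 2: $g$ is nonnegative on a neighborhood of $d$ in $\mathcal W$.** Since $g(d)\le0$, the vector $d$ is a local minimizer on $\mathcal W$. We set $K(d):=\mathbb Q\langle\mathcal S_{\mathcal W}\rangle$. Lemma 3 gives (i) and (iii).

To prove (ii), recall that the first entry of (4) vanishes on $\mathcal S_{\mathcal W}$. The second entry $q(v):=\beta(z,v)$ is a rational quadratic form with $q(d)\le0$. If $q$ is negative at points of $\mathcal S_{\mathcal W}$ arbitrarily close to $d$, these points can be taken in $K(d)^n$, and (ii) follows.

Otherwise, $q(d)=0$, $\gamma(z,d)<0$, and $d$ is a local minimizer of $q$ on $\mathcal S_{\mathcal W}$. Hence $d$ lies in the kernel $\mathcal L$ of the bilinear form associated with the restriction of $q$ to $\mathcal S_{\mathcal W}$. This subspace is defined over $K(d)$. At every $v\in\mathcal L$ near $d$, the first two entries of (4) vanish and the third is negative. Since $\mathcal L\cap K(d)^n$ is dense in $\mathcal L$, (ii) follows.

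Finally, $\operatorname{rec}(\mathcal P)$ has finitely many faces, so only finitely many fields occur. ∎

*Proof of Proposition 3.* We can assume $m\ge2$. After a signed permutation of the coordinates and a positive scaling, $d_m=1$. Let $K:=\mathbb Q\langle d\rangle=\mathbb Q(d_1,\dots,d_{m-1})$.

**Step 1: $K$ is a number field.** The vector $d$ gives a solution of the system
$$\partial_ig(x_1,\dots,x_{m-1},1)=0,\qquad i=1,\dots,m-1.\tag{5}$$
The Jacobian at this solution is positive definite, hence nonsingular. Let $\sigma:K\to\mathbb C$ be an embedding. As $g$ is rational, $\nabla g(\sigma d)=0$, and $\sigma d$ gives a solution of (5) with nonsingular Jacobian. Distinct embeddings give distinct solutions. By Bézout's theorem, (5) has at most $2^{m-1}$ isolated complex solutions. A finitely generated transcendental extension of $\mathbb Q$ has infinitely many complex embeddings. Therefore $K$ is a number field of degree $N\le2^{m-1}$.

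**Step 2: $K$ has one real embedding.** If $\sigma$ is real, then $\nabla g(\sigma d)=0$ gives $T[d,\sigma d,\sigma d]=0$. Since $d$ is solitary, $\sigma d\in\mathbb Rd$. Comparing last coordinates, we obtain $\sigma d=d$, so $\sigma$ is the inclusion. In particular $N$ is odd, which gives the stated bounds for $m\le3$.

**Step 3: the cases $m=4,5$.** We use the classical projection argument that bounds the number of nodes of a cubic surface by $4$ and of a cubic threefold by $10$. We include it because our cubic may also have nonisolated singularities.

By Step 1, the $N$ conjugates of $d$ are isolated points of
$$\Sigma:=\{[x]\in\mathbb P^{m-1}(\mathbb C):\nabla g(x)=0\}.$$
Choose real coordinates $(x_0,x)\in\mathbb R\times\mathbb R^{m-1}$ in which $d=(1,0)$. Then $g=x_0Q(x)+C(x)$, where $Q$ is a positive definite quadratic form and $C$ is a cubic form. A point $[a:z]$ with $z\ne0$ lies in $\Sigma$ if and only if
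$$Q(z)=0,\qquad\nabla C(z)=-a\nabla Q(z).$$
Since $\nabla Q(z)\ne0$, the number $a$ is determined by $z$ and depends on it continuously. Hence $[a:z]\mapsto[z]$ is a homeomorphism from $\Sigma\setminus\{[d]\}$ onto a subset $\Sigma'$ of the smooth projective quadric $Z:=\{Q=0\}$. Thus $\Sigma'$ has at least $N-1$ isolated points.

If $Q$ divides $C$, then $\Sigma'=Z$ has no isolated points, so $N=1$. Otherwise, by Euler's identity, $\Sigma'$ is the set of points of multiplicity at least two on the divisor cut out by $C$ on $Z$.

For $m=4$, this divisor has degree six on a conic, so $|\Sigma'|\le3$. As $N$ is odd, $N\le3$.

For $m=5$, the divisor has bidegree $(3,3)$ on $Z\cong\mathbb P^1\times\mathbb P^1$. An isolated point of $\Sigma'$ lies on no multiple component, so it is a singular point of the underlying reduced curve. This curve has bidegree $(a,b)$ with $a,b\le3$, and it has $c\le a+b$ components. By the genus formula, its number of singular points is at most
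$$(a-1)(b-1)+c-1\le ab\le9.$$
As $N$ is odd, $N\le9$. ∎

## 4 Proofs of Theorems 2–5 and Corollary 2

### 4.1 Proofs of Theorems 2 and 3 and Corollary 2

The next lemma turns a solitary point into an optimization problem. It follows the pattern of proposition 2 in [8].

**Lemma 4.** *Let $d$ be a solitary point of a rational cubic form $g$ on $\mathbb R^n$. There are a rational polyhedral cone $\mathcal P\ni d$ and a rational linear form $\ell$ such that $\ell>0$ on $\mathcal P\setminus\{0\}$ and $g>0$ on $\mathcal P\setminus\mathcal R(0,d)$. The problem given by $\mathcal P$ and $f:=g-\ell$ forces $d$.*

*Proof.* Choose $\ell=\pm x_i$ with $\ell(d)>0$, and scale $d$ so that $\ell(d)=1$. On the hyperplane $\ell=1$, the point $d$ is a strict local minimizer of $g$ with value zero. Let $\mathcal P$ be the cone over a sufficiently small rational box around $d$ in this hyperplane. Then $f(\lambda d)=-\lambda$, while every other direction of $\mathcal P$ has a positive cubic coefficient in (3). The last statement follows from Lemma 1. ∎

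Theorem 3 follows by applying Lemma 4 to the solitary point of Proposition 4.

*Proof of Theorem 2.* Let $K_1,\dots,K_r$ be the fields $K(d)$ of Proposition 2. The list is nonempty by Theorem 1. Each member is a number field with exactly one real embedding, by Proposition 3. If $d\in F^n$ is certifying, then $K(d)\subseteq\mathbb Q\langle d\rangle\subseteq F$. If $F\supseteq K(d)$ for some $d$, then Proposition 2(ii) gives a certifying direction in $F^n$.

For the converse, Proposition 4 and Lemma 4 provide, for each given $K_i$, data $g_i,d^i,\mathcal P_i,\ell_i$ with $\mathbb Q\langle d^i\rangle=K_i$. Consider
$$\mathcal P:=\mathcal P_1\times\dots\times\mathcal P_r,\qquad f(x^1,\dots,x^r):=\sum_{i=1}^r\big(g_i(x^i)-\ell_i(x^i)\big).$$
By Lemma 1, the certifying directions are exactly the nonzero vectors $(t_1d^1,\dots,t_rd^r)$ with all $t_i\ge0$. One of them has coordinates in $F$ if and only if $F$ contains some $K_i$. ∎

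*Proof of Corollary 2.* Write $\mathcal P=\{x:Ax\le b\}$, and let $h(x,t):=t^3f(x/t)$ be the homogenization of $f$ to a cubic form. Consider the cubic problem with objective $h(x,t)-t$ on the cone $\{(x,t):Ax\le tb,\ t\ge0\}$.

If $x\in F^n$ solves the system, then $(x,1)$ is a certifying direction, by Lemma 1 with $z=0$. By Propositions 2 and 3, there is a nearby certifying direction $(x',t')$ with coordinates in $F\cap\mathbb U$. It satisfies $t'>0$, and $h(x',t')\le0$ by Lemma 1. Thus $x'/t'$ solves the system.

For the last statement, apply Proposition 4 and Lemma 4, and take the system $x\in\mathcal P$, $\ell(x)=1$, $g(x)\le0$. ∎

### 4.2 Proof of Theorem 4

The upper bounds follow from Propositions 2 and 3. For the lower bound, we can assume $n=2k+1$, since an extra variable can be fixed to zero. Let $p_1,\dots,p_k$ be distinct primes, let $\mathcal P:=\mathbb R^n_{\ge0}$, and let
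$$f(x_0,u,v):=\sum_{i=1}^k\big(p_iu_i^3+v_i^3+p_i^2x_0^3-3p_ix_0u_iv_i\big)-x_0.$$
The summand with $p_i=2$ is the cubic form used in [5, 8].

By the AM–GM inequality, each summand is nonnegative on $\mathcal P$, and it vanishes exactly when $u_i=p_i^{1/3}x_0$ and $v_i=p_i^{2/3}x_0$. By Lemma 1, the problem forces a direction with field $\mathbb Q(p_1^{1/3},\dots,p_k^{1/3})$. This field has degree $3^k$ by [4]. ∎

### 4.3 Proof of Theorem 5

Here and in Section 5, we use the following result; see chapter VI in [12].

**Theorem 6 (Schmidt).** *Let $\ell_1,\dots,\ell_r$ be linearly independent linear forms in $r\ge2$ variables with real algebraic coefficients, and let $\eta>0$. The nonzero $x\in\mathbb Z^r$ with $|\ell_1(x)\cdots\ell_r(x)|\le\|x\|^{-\eta}$ lie in finitely many proper rational subspaces.*

If a rational certifying direction exists, then Lemma 1 gives a ray that is $\theta$-thin for every $\theta$. So, in the proofs of (a) and (c), we assume that there is none. Every certifying direction $d$ then falls under Case 2 in the proof of Proposition 2. With $\mathcal W$ as in that proof, $d$ is a local minimizer of $g$ on $\mathcal W$, and
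$$T[d,d,e]=0\quad\forall e\in\mathcal W,\qquad\mathbb Q\langle\mathcal S_{\mathcal W}\rangle\ne\mathbb Q.\tag{6}$$

**Part (a).** Choose a certifying direction $d$ of rank $r\le1+1/\theta_n$. For $n\ne4$ any certifying direction qualifies, and for $n=4$ we use $\delta(4)=3$. Since $d$ is not a multiple of a rational vector, $r\ge2$.

The smallest rational subspace containing $d$ has dimension $r$ and lies in $\mathcal W$. Let $b_1,\dots,b_r$ be a basis of its lattice of integer points. After scaling $d$, and changing the sign of $b_1$ if needed, we can write $d=b_1+\xi_2b_2+\dots+\xi_rb_r$. Dirichlet's theorem, applied to $\xi_2,\dots,\xi_r$, gives integer vectors $\lambda_jd+e^j\in\mathcal W$ with
$$\lambda_j\to+\infty,\qquad\|e^j\|=O\big(\lambda_j^{-1/(r-1)}\big).$$

Let $z$ be as in Lemma 1, and let $x^j:=z+\lambda_jd+e^j$. For large $j$, we have $d+e^j/\lambda_j\in\operatorname{rec}(\mathcal P)$, so $x^j\in\mathcal P\cap\mathbb Z^n$. By (3) and (6),
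$$f(x^j)=\beta(z,d)\lambda_j^2+\gamma(z+e^j,d)\lambda_j+f(z+e^j).$$
Either $\beta(z,d)<0$, or $\beta(z,d)=0$ and $\gamma(z,d)<0$. As $e^j\to0$, we obtain $f(x^j)\to-\infty$ in both cases.

**Part (b).** Let $N:=3$ if $n=4$, and otherwise let $N$ be the least odd integer with $N\ge n$. Then $n(n+1)\ge6(N-1)$. Theorem 3, with $K=\mathbb Q(2^{1/N})$, gives a problem that forces an algebraic direction $d$ of rank $r=1+1/\theta_n$. We can assume that $d_1,\dots,d_r$ are linearly independent over $\mathbb Q$.

A $\theta$-thin ray with $\theta>\theta_n$ would give integer vectors $w^j=\lambda_jd+O(\lambda_j^{-\theta})$ with $\lambda_j\to+\infty$. They satisfy
$$|w^j_1|\prod_{i=2}^r\Big|w_i^j-\frac{d_i}{d_1}w_1^j\Big|=O\big(\lambda_j^{1-(r-1)\theta}\big),$$
and the exponent is negative. By Theorem 6, the vectors $(w_1^j,\dots,w_r^j)$ lie in one proper rational subspace for infinitely many $j$. Dividing by $\lambda_j$ and passing to the limit, so does $(d_1,\dots,d_r)$. This is a contradiction.

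**Part (c).** A $\theta$-thin ray with direction $d$ gives integer vectors $w^j=\lambda_jd+e^j$ with $\lambda_j\to+\infty$ and $\|e^j\|=O(\lambda_j^{-\theta})$. If $a\in\mathbb Z^n$ is orthogonal to $\mathcal W$, the integers $a^{\mathsf T}w^j=a^{\mathsf T}e^j$ tend to zero. Hence $w^j,e^j\in\mathcal W$ for large $j$. By (6) and $\theta>1/2$,
$$g(w^j)=3\lambda_jT[d,e^j,e^j]+g(e^j)\longrightarrow0.$$
These values are rational with a common denominator, so $g(w^j)=0$ for large $j$. Then $w^j/\lambda_j$ is close to $d$ and has the same value, so it is a local minimizer of $g$ on $\mathcal W$. Its field is $\mathbb Q$. Lemma 3 gives $\mathbb Q\langle\mathcal S_{\mathcal W}\rangle=\mathbb Q$, contradicting (6). ∎

## 5 Proof of Proposition 1

Let $(p_1,p_2,p_3):=(2,3,5)$. In the variables $x=(u,v)\in\mathbb R^3\times\mathbb R^3$, we take
$$\mathcal P:=\{x\ge0:\ v_1\le v_i\le2v_1\text{ for }i=2,3\},\qquad f(x):=\sum_{i=1}^3(u_i^2-p_iv_i^2)^2-v_1.$$
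We write $\ell_i(x):=u_i-\sqrt{p_i}\,v_i$.

**Step 1: thin rays exist.** The positive solutions of the Pell equation $a^2-p_ib^2=1$ grow geometrically. Hence, for large $R$, there is one with $R^{9/10}\le b=O(R^{9/10})$. Multiplying it by $\lceil R/b\rceil$, we obtain positive integers $u_i,v_i$ with
$$v_i=R+O(R^{9/10}),\qquad u_i^2-p_iv_i^2=O(R^{1/5}),\qquad u_i-\sqrt{p_i}\,v_i=O(R^{-4/5}).\tag{7}$$

For $t=(t_2,t_3)\in\Omega:=(1,2)^2$, set $t_1:=1$, and let $d(t)\in\mathcal P$ have coordinates $v_i=t_i$ and $u_i=\sqrt{p_i}\,t_i$. For a positive integer $k$, let $\Omega_k$ be the set of $t\in\Omega$ for which some $x=(u,v)\in\mathcal P\cap\mathbb Z^6$ satisfies
$$f(x)<-k,\qquad\|x-v_1d(t)\|<1/k.$$
This set is open.

To see that it is dense, fix $t\in\Omega$ and apply (7) for each $i$, with $t_iR$ in place of $R$. As $R\to\infty$, the resulting point $x$ satisfies $t':=(v_2/v_1,v_3/v_1)\to t$, $f(x)\to-\infty$, and $x-v_1d(t')\to0$. Thus $x\in\mathcal P$ and $t'\in\Omega_k$ for large $R$.

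By Baire's theorem, some $t$ lies in all the sets $\Omega_k$. Then $\mathcal R(0,d(t))$ is a thin ray.

**Step 2: no certifying direction is algebraic.** Assume that $d$ is a certifying direction with algebraic coordinates. There are points $x^j=\lambda_jd+O(1)$ in $\mathcal P\cap\mathbb Z^6$ with $\lambda_j\to+\infty$ and $f(x^j)<0$. They satisfy $|u_i^2-p_iv_i^2|\le v_1^{1/2}$. Dividing by $\lambda_j^2$ shows that $\ell_i(d)=0$ for all $i$. Since $d\in\mathcal P\setminus\{0\}$, all its coordinates are positive, and therefore
$$\ell_i(x^j)=O(\lambda_j^{-1/2}),\qquad i=1,2,3.$$
Let $\mathcal W$ be a rational subspace of least dimension that contains $x^j$ for infinitely many $j$, and pass to this subsequence. Then $d\in\mathcal W$.

We show that $\ell_1,\ell_2,\ell_3$ are linearly independent on $\mathcal W$. Otherwise, $\sum_kc_k\ell_k=0$ on $\mathcal W$, with coefficients in $\mathbb Q(\sqrt2,\sqrt3,\sqrt5)$ and some $c_i\ne0$. Let $\tau$ be the automorphism of this field that negates $\sqrt{p_i}$ and fixes the other two square roots. As $\mathcal W$ is rational,
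$$\tau(c_i)(u_i+\sqrt{p_i}\,v_i)+\sum_{k\ne i}\tau(c_k)\ell_k=0\quad\text{on }\mathcal W.$$
At $d$, the first term is nonzero and the others vanish, which is impossible.

Extend $\ell_1,\ell_2,\ell_3$ to a basis, with real algebraic coefficients, of the linear forms on $\mathcal W$ that vanish at $d$. The added forms are bounded on the points $x^j$. Together with the coordinate $v_1$, we obtain a basis of all linear forms on $\mathcal W$, whose product at $x^j$ is
$$O(\lambda_j^{-3/2}\cdot\lambda_j)=O(\lambda_j^{-1/2}).$$
Theorem 6, applied in the lattice $\mathcal W\cap\mathbb Z^6$, places infinitely many $x^j$ in a smaller rational subspace. This contradicts the choice of $\mathcal W$. ∎

## 6 Proof of Proposition 4

The proof has three stages. We first find conjugate pairs of points on a quadric at which the gradient of a real cubic can be prescribed freely. We then use them to obtain a solitary point that persists under perturbation. Finally, we perturb all the points so that they become the conjugates of one vector of $K^n$.

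Set $m:=n-1$ and $N=2s+1$. We use coordinates $(x_0,x)\in\mathbb R\times\mathbb R^m$, and we define
$$Q(x):=x_1^2+\dots+x_m^2,\qquad g^*(x_0,x):=x_0Q(x).$$
The point $(1,0)$ is a solitary point of $g^*$, which settles the case $N=1$. So assume $s\ge1$. The hypothesis gives $m\ge2$ and
$$2s\le\frac{(m+1)(m+2)}6.\tag{8}$$

We use the cubic case of the Alexander–Hirschowitz theorem [2]. Call $(w_1,\dots,w_k)\in(\mathbb C^m)^k$ *free* if the linear map $C\mapsto(\nabla C(w_1),\dots,\nabla C(w_k))$, from complex cubic forms to $(\mathbb C^m)^k$, is surjective.

**Theorem 7 (Alexander–Hirschowitz).** *If $km\le\binom{m+2}3$ and $(m,k)\ne(5,7)$, then the free tuples form a dense open subset of $(\mathbb C^m)^k$.*

We also use the following fact twice.

**Observation 2.** *Let $\Phi_p$ be a continuous family of linear maps between finite-dimensional real or complex spaces, with $\Phi_{p^*}$ surjective. Every element of $\ker\Phi_{p^*}$ is the limit of elements of $\ker\Phi_p$ as $p\to p^*$.*

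Indeed, near $p^*$, the orthogonal projection onto $\ker\Phi_p$ is $I-\Phi_p^{\mathsf H}(\Phi_p\Phi_p^{\mathsf H})^{-1}\Phi_p$, where $\mathsf H$ denotes the adjoint. This is continuous in $p$.

**Stage 1: conjugate points on a quadric.** Let $Z:=\{z\in\mathbb C^m:Q(z)=0\}$.

**Claim 1.** *If $m\ge3$, then $Z^{2s}$ contains a free tuple.*

*Proof of claim.* Since $Q$ is irreducible, the only quadratic forms vanishing on $Z$ are its multiples. Hence the restrictions of quadratic forms to $Z$ form a space of dimension $\binom{m+1}2-1$. By (8), this dimension is at least $2s$. We can therefore choose $2s$ points of $Z$ at which quadratic forms take arbitrary prescribed values.

By Observation 2, every nearby tuple in $(\mathbb C^m)^{2s}$ is annihilated by a quadratic form close to $Q$, which is then nondegenerate. One of these tuples is free, by Theorem 7. That theorem applies because of (8) and because $2s\neq7$. A linear change of coordinates turns the quadratic form into $Q$ and preserves freeness. ◇

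**Claim 2.** *There are $z_1,\dots,z_s\in Z$ such that $C\mapsto(\nabla C(z_1),\dots,\nabla C(z_s))$ maps the real cubic forms onto $(\mathbb C^m)^s$.*

*Proof of claim.* If $m=2$, then $s=1$, and we take $z_1:=(1,\mathrm i)$. Both spaces have real dimension four. The map is injective, since a nonzero binary cubic cannot have the two double roots $z_1$ and $\bar z_1$.

Now let $m\ge3$. For $(t,u)\in\mathbb C\times\mathbb C^{m-2}$, define
$$\phi(t,u):=\Big(\frac{t^2-u^{\mathsf T}u}2,\ \frac{t^2+u^{\mathsf T}u}{2\mathrm i},\ tu\Big)\in Z.$$
The image of $\phi$ contains all $x\in Z$ with $x_1+\mathrm ix_2\ne0$, so it is Zariski dense in the irreducible variety $Z$. The same holds for the polynomial map $\bar\phi$ obtained by conjugating the coefficients of $\phi$.

By Claim 1, some maximal minor $\Delta$ of the matrix that defines freeness does not vanish identically on $Z^{2s}$. Hence
$$\Delta\big(\phi(a_1),\bar\phi(b_1),\dots,\phi(a_s),\bar\phi(b_s)\big)$$
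is a nonzero polynomial in $(a,b)$. A nonzero complex polynomial cannot vanish on the whole set $\{b=\bar a\}$. We thus obtain a free tuple $(z_1,\bar z_1,\dots,z_s,\bar z_s)\in Z^{2s}$.

Given $c_1,\dots,c_s\in\mathbb C^m$, choose a complex cubic form with gradient $c_j$ at $z_j$ and gradient $\bar c_j$ at $\bar z_j$. Taking the real parts of its coefficients gives a real cubic form with gradient $c_j$ at $z_j$. ◇

**Stage 2: a solitary point that persists.** Let $\mathcal X:=\mathbb R^n\times(\mathbb C^n)^s$, viewed as a real vector space. For $p=(p_0,\dots,p_s)\in\mathcal X$, define a linear map from the real cubic forms in $n$ variables to $\mathcal X$ by
$$\Phi_p(g):=(\nabla g(p_0),\dots,\nabla g(p_s)).$$

**Claim 3.** *There is a nonempty open set $\mathcal O\subseteq\mathcal X$ such that, for every $p\in\mathcal O$, the vector $p_0$ is a solitary point of some $g\in\ker\Phi_p$.*

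*Proof of claim.* Let $p_0^*:=(1,0)$ and $p_j^*:=(0,z_j)$ for $j=1,\dots,s$. Write a general real cubic form as
$$g=ax_0^3+x_0^2\,b^{\mathsf T}x+x_0q(x)+C(x),$$
with $q$ quadratic and $C$ cubic. Then
$$\nabla g(p_0^*)=(3a,b),\qquad\nabla g(p_j^*)=\big(q(z_j),\nabla C(z_j)\big).$$
By Claim 2, the vectors $\nabla C(z_j)$ can be prescribed arbitrarily. So can the numbers $q(z_j)$, by taking $q$ to be a partial derivative of another real cubic form. Hence $\Phi_{p^*}$ is surjective. Moreover, $g^*\in\ker\Phi_{p^*}$, because $Q(z_j)=0$.

By Observation 2, for every $p$ near $p^*$ there is $g\in\ker\Phi_p$ near $g^*$. By continuity, the Hessian of $g$ at $p_0$ is positive definite on the hyperplane $x_0=0$, which does not contain $p_0$. Since $\nabla g(p_0)=0$, the vector $p_0$ is a solitary point of $g$. ◇

**Stage 3: passing to rational data.** For $p\in\mathcal X$, consider the $n\times N$ matrix with columns $p_0,p_1,\bar p_1,\dots,p_s,\bar p_s$. Outside a proper real algebraic subset of $\mathcal X$, this matrix has rank $\min\{n,N\}$ and pairwise nonproportional columns. We shrink $\mathcal O$ so that both properties hold on it.

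Since $K$ has exactly one real embedding, its embeddings are the inclusion and $s$ conjugate pairs $\sigma_j,\bar\sigma_j$. Fix a $\mathbb Q$-basis $\omega_1,\dots,\omega_N$ of $K$. The matrix $(\sigma\omega_k)_{\sigma,k}$ is invertible, so $(\mathrm{id},\sigma_1,\dots,\sigma_s)$ maps $K$ onto a dense subset of $\mathbb R\times\mathbb C^s$. We can therefore choose $d\in K^n$ with
$$p:=(d,\sigma_1d,\dots,\sigma_sd)\in\mathcal O.$$

The $N$ conjugates of $d$ are pairwise nonproportional, so the embeddings of $K$ remain distinct on $\mathbb Q\langle d\rangle$. Hence $\mathbb Q\langle d\rangle=K$. The rank of $d$ equals the rank of the matrix $(\sigma d_i)_{i,\sigma}$, which is $\min\{n,N\}$.

It remains to make the cubic form rational. Expanding the products $d_ad_b$ in the chosen basis, we find rational linear forms $L_{ik}$ in the coefficients of $g$ such that
$$\partial_ig(\sigma d)=\sum_{k=1}^NL_{ik}(g)\,\sigma\omega_k$$
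for every real cubic form $g$ and every embedding $\sigma$. As $(\sigma\omega_k)$ is invertible, $\ker\Phi_p$ is given by the rational equations $L_{ik}(g)=0$. Thus the rational forms are dense in $\ker\Phi_p$.

The forms in $\ker\Phi_p$ that have $d$ as a solitary point make up a relatively open set, which is nonempty by Claim 3. One of them is therefore rational. ∎
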